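# The Effective Alignment Bound without Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) bound the probability that the average training and test gradients of a residual network have a nonpositive inner product. Their proof centers both averages, evaluates six second-order terms, and invokes Cantelli's inequality. We prove the same theorem by multiplying two uncentered second-moment matrices and taking the expectation of one square. The hypotheses, the exact mean and variance, and both probability bounds are unchanged. No variance formula or tail inequality is quoted. We also derive the accompanying test-risk theorem.

## 1 Introduction

A residual block inserted into a trained network is moved in a direction computed from training data. In the framework of Cheng et al. (2026), the first-order effect of this move on the test loss is governed by $X=\mu_M^\top g_K$. Here $\mu_M$ and $g_K$ average the activation gradient over $M$ training examples and $K$ test examples. A small move helps when $X>0$.

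The main theorem of Zhang et al. (2026) computes the mean and variance of $X$ and shows that
$$\Pr(X\le0)\le \frac{\Xi}{1+\Xi}.$$
The noise-to-signal ratio $\Xi$ depends on $M$, $K$, and the mean $\bar\mu$ and covariance $\Sigma$ of a single gradient. Their proof subtracts $\bar\mu$ from both averages, which splits $X$ into a constant and three random terms. It computes the second moments of these terms, checks that their three mixed moments vanish, and applies Cantelli's inequality.

The split is unnecessary. One of those six calculations, the one for the product of the two errors, works equally well for uncentered vectors. Applied to $X$ itself, it replaces all six:
$$\mathbb E X^2=\operatorname{tr}\Big[\Big(\bar\mu\bar\mu^\top+\frac{\Sigma}{M}\Big)\Big(\bar\mu\bar\mu^\top+\frac{\Sigma}{K}\Big)\Big]=(\mathbb EX)^2(1+\Xi).$$
The probability bound also needs only uncentered moments. With $c=\mathbb EX^2/\mathbb EX$,
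$$\Pr(X\le 0)\le\mathbb E\big[(1-X/c)^2\big]=1-\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{\Xi}{1+\Xi}.$$

These two displays are the argument, and Appendix A supplies the details. The original proof is already elementary, and our ingredients are classical. The gain is that the decomposition, the orthogonality checks and the quoted inequality all disappear.

**Contributions.** ❶ We give a shorter, self-contained proof of the alignment theorem at full strength. ❷ We deduce the test-risk theorem from it, so that both main theorems of Zhang et al. are covered. ❸ As a by-product, we show that the step size in the second theorem can be taken nonrandom unless $\Sigma=0$ or $M=K=1$.

## 2 Related Work

Means and variances of products of random vectors were studied by Brown and Rutemiller (1977). The inner product of two independent sample means also occurs in the two-sample statistic of Chen and Qin (2010). The trace identity we use for its second moment is standard. The bound $\Pr(X\le0)\le1-(\mathbb EX)^2/\mathbb EX^2$ for $\mathbb EX>0$ is the inequality of Cantelli (1929) written in uncentered moments. It is familiar from the second-moment method and as the C-bound for majority votes (Lacasse et al. 2007; Germain et al. 2015). Deriving it from a quadratic majorant is also classical; see Wu et al. (2021) for a recent treatment. We claim none of these tools as new.

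For residual expansion, Cheng et al. (2026) introduced the train–test comparison and bounded misalignment by treating the two samples separately under a spectral condition. The closest work is Zhang et al. (2026), to whom Theorems 1 and 2 below are due. Theirs is the only earlier proof of Theorem 1 that we know.

## 3 Assumptions and Notation

We keep the notation of Zhang et al. Fix a model $f^*_{\rm old}=f_{\rm top}\circ f_{\rm bot}$ with hidden representation $z(x)=f_{\rm bot}(x)\in\mathbb R^N$. For a loss $\ell$, the activation gradient is
$$q(x,y)=\nabla_z\,\ell(f_{\rm top}(z),y)\big|_{z=z(x)}.$$
The population, training and test risks are $R$, $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$. The class of models with a residual block inserted at $z$ is $\mathcal H_{\rm new}$.

### 3.1 Basic Assumptions

**Assumption 1 (Sampling and moments).** Given the fixed model, the training examples $(x_i,y_i)_{i\le M}$ and test examples $(\tilde x_j,\tilde y_j)_{j\le K}$ are independent draws from one distribution. The gradient satisfies $\mathbb E\|q\|^2<\infty$ and $\bar\mu:=\mathbb Eq\ne0$. Its covariance is $\Sigma$.

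Theorem 1 needs nothing more. The next three assumptions concern test risk.

**Assumption 2 (Selection).** A comparison model $\tilde f_S$, called the jumpboard, and the final model $f_{\rm new}$ belong to $\mathcal H_{\rm new}$, and
$$\Delta_{\rm ERM}:=\mathcal L_{\rm train}(\tilde f_S)-\mathcal L_{\rm train}(f_{\rm new})\ge0.$$

**Assumption 3 (Uniform generalization).** For some $\delta\in(0,1)$ and constants $\epsilon_M,\epsilon_K\ge0$, each of the events
$$\sup_{f\in\mathcal H_{\rm new}}|R(f)-\mathcal L_{\rm train}(f)|\le\epsilon_M,\qquad \sup_{f\in\mathcal H_{\rm new}}|R(f)-\mathcal L_{\rm test}(f)|\le\epsilon_K$$
has probability at least $1-\delta$. We call their intersection $\mathcal E$.

**Assumption 4 (Realizability).** The training sample determines a path
$$\tilde f_\eta(x)=f_{\rm top}\big(z(x)+h_\eta(z(x))\big),\qquad \eta\ge0,\quad h_0=0.$$
The derivative $u=\partial_\eta h_\eta|_{\eta=0}$ exists and, with $X$ as defined below,
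$$\frac1K\sum_{j=1}^K q(\tilde x_j,\tilde y_j)^\top u(z(\tilde x_j))=-X.$$

This is the realizability condition as stated in the appendix of Zhang et al. It holds, for example, when $h_\eta\equiv-\eta\mu_M$.

### 3.2 Key Alignment Quantities

Put
$$\mu_M=\frac1M\sum_{i=1}^Mq(x_i,y_i),\qquad g_K=\frac1K\sum_{j=1}^Kq(\tilde x_j,\tilde y_j),\qquad X=\mu_M^\top g_K.$$
The effective dimensions are
$$d_\parallel=\frac{\|\bar\mu\|^4}{\bar\mu^\top\Sigma\bar\mu},\qquad d_2=\frac{\|\bar\mu\|^4}{\operatorname{tr}(\Sigma^2)},\qquad d_{\rm align}=\min\{d_\parallel,d_2\}.$$
A zero denominator gives the value $+\infty$, and $1/\infty=0$. Set
$$\Xi=\frac1{Md_\parallel}+\frac1{Kd_\parallel}+\frac1{MKd_2},\qquad n_{\rm eff}=\frac{MK}{M+K+1},$$
$$B_{\rm exact}=\frac{\Xi}{1+\Xi},\qquad B_{\rm align}=\frac1{1+n_{\rm eff}\,d_{\rm align}}.$$
The test margins of the jumpboard and of the path are
$$\Delta_R^{\rm test}=\mathcal L_{\rm test}(f^*_{\rm old})-\mathcal L_{\rm test}(\tilde f_S),\qquad \Delta(\eta)=\mathcal L_{\rm test}(f^*_{\rm old})-\mathcal L_{\rm test}(\tilde f_\eta).$$

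## 4 Main Results

### 4.1 Main Theorems

The first theorem is the one whose proof we simplify.

**Theorem 1 (Finite-sample alignment; Zhang et al. 2026).** Under Assumption 1,
$$\mathbb EX=\|\bar\mu\|^2,\qquad \operatorname{Var}X=\Big(\frac1M+\frac1K\Big)\bar\mu^\top\Sigma\bar\mu+\frac{\operatorname{tr}(\Sigma^2)}{MK},$$
and
$$\Pr(X\le0)\le B_{\rm exact}\le B_{\rm align}.$$

The second theorem carries this bound over to the expanded network.

**Theorem 2 (Train–test expansion; Zhang et al. 2026).**

(a) Under Assumptions 2 and 3, $\Pr(\mathcal E)\ge1-2\delta$, and on $\mathcal E$,
$$\mathcal L_{\rm test}(f_{\rm new})\le\mathcal L_{\rm test}(f^*_{\rm old})-\Delta_R^{\rm test}-\Delta_{\rm ERM}+2(\epsilon_M+\epsilon_K).$$
On this event, the test risk therefore strictly decreases if $\Delta_R^{\rm test}+\Delta_{\rm ERM}>2(\epsilon_M+\epsilon_K)$.

(b) Add Assumptions 1 and 4. Whenever $X>0$, there is $\eta_0>0$ such that $\Delta(\eta)>0$ for all $\eta\in(0,\eta_0]$. Suppose the jumpboard is in the *small-step regime*, meaning that $\tilde f_S=\tilde f_\eta$ for such an $\eta$ whenever $X>0$. Then
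$$\Pr(\Delta_R^{\rm test}>0)\ge1-B_{\rm exact},\qquad \Pr\big(\mathcal E\cap\{\Delta_R^{\rm test}>0\}\big)\ge1-2\delta-B_{\rm exact}.$$
Both bounds also hold with $B_{\rm align}$ in place of $B_{\rm exact}$.

As in the original proof, $\eta_0$ may depend on both samples. The next statement, which neither theorem uses, removes that dependence in all but two cases.

**Proposition 3 (A nonrandom step).** Under Assumption 1, if $\Sigma\ne0$ and $\max\{M,K\}\ge2$, then $\Pr(X\le0)<B_{\rm exact}$. If Assumption 4 also holds, there is a nonrandom $\eta_*>0$ such that
$$\Pr(\Delta(\eta)>0)>1-B_{\rm exact}\qquad\text{for every }\eta\in(0,\eta_*].$$

The threshold $\eta_*$ depends on the data distribution and the setup, and we give no estimate of it.

### 4.2 The Role of Width

The width $N$ never appears in the proof of Theorem 1, and $B_{\rm exact}$ can be attained at every width. Let $f_{\rm top}$ be the identity, let $\ell(z,y)=z_y$, and take $y$ uniform on $\{1,\dots,N\}$. Then $q$ is a uniformly random coordinate vector. For $M=K=1$, the statistic $X$ is the indicator that the two labels agree. Hence $\mathbb EX=\mathbb EX^2=1/N$, so $1+\Xi=N$ and
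$$\Pr(X\le0)=1-\frac1N=B_{\rm exact}.$$

## 5 Conclusion

The quantity $1+\Xi$ is the normalized trace of a product of two second-moment matrices, and $B_{\rm exact}$ is the mean of a square that dominates the misalignment indicator. These two facts prove the alignment theorem without separating signal from sampling error.

# Supplementary Material

## A Proof of Theorem 1

We use one fact about independence, entry by entry: a product of two independent integrable variables is integrable, and its expectation factors. Write $m=\|\bar\mu\|^2>0$ and $q_i=q(x_i,y_i)$.

Averaging $\mathbb E[q_iq_j^\top]=\bar\mu\bar\mu^\top+\mathbf 1_{\{i=j\}}\Sigma$ over $i,j\le M$ gives $\mathbb E[\mu_M\mu_M^\top]=\bar\mu\bar\mu^\top+\Sigma/M$. The same holds for $g_K$ with $K$ in place of $M$. The two averages are independent with mean $\bar\mu$, and $X^2=\operatorname{tr}(\mu_M\mu_M^\top\,g_Kg_K^\top)$. Therefore $\mathbb EX=m$ and
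$$
\begin{aligned}
\mathbb EX^2&=\operatorname{tr}\Big[\Big(\bar\mu\bar\mu^\top+\frac\Sigma M\Big)\Big(\bar\mu\bar\mu^\top+\frac\Sigma K\Big)\Big]\\
&=m^2+\Big(\frac1M+\frac1K\Big)\bar\mu^\top\Sigma\bar\mu+\frac{\operatorname{tr}(\Sigma^2)}{MK}=m^2(1+\Xi).
\end{aligned}
$$
Subtracting $m^2$ gives the variance.

Let $c=m(1+\Xi)>0$, so that $\mathbb EX^2=mc$. The square $(1-X/c)^2$ is at least $1$ when $X\le0$. Hence
$$\Pr(X\le0)\le\mathbb E\big[(1-X/c)^2\big]=1-\frac{2m}c+\frac{mc}{c^2}=1-\frac mc=B_{\rm exact}.$$

Finally, the definitions give $\Xi\le\big(\frac1M+\frac1K+\frac1{MK}\big)/d_{\rm align}=1/(n_{\rm eff}d_{\rm align})$. Applying the increasing map $t\mapsto t/(1+t)$ yields $B_{\rm exact}\le B_{\rm align}$. ∎

## B Proof of Theorem 2

This deduction follows Cheng et al. and Zhang et al., with their chain of risk comparisons written as one identity.

(a) A union bound gives $\Pr(\mathcal E)\ge1-2\delta$. Let $G=\mathcal L_{\rm test}-\mathcal L_{\rm train}$. By the definitions,
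$$\mathcal L_{\rm test}(f_{\rm new})-\mathcal L_{\rm test}(f^*_{\rm old})+\Delta_R^{\rm test}+\Delta_{\rm ERM}=G(f_{\rm new})-G(\tilde f_S).$$
On $\mathcal E$ we have $|G|\le\epsilon_M+\epsilon_K$ throughout $\mathcal H_{\rm new}$, so the right side is at most $2(\epsilon_M+\epsilon_K)$.

(b) The chain rule and Assumption 4 give $\Delta(\eta)/\eta\to X$ as $\eta\downarrow0$. Thus $\eta_0$ exists when $X>0$, and in the small-step regime $\{X>0\}\subseteq\{\Delta_R^{\rm test}>0\}$. Theorem 1 and a union bound give the stated probabilities. ∎

## C Proof of Proposition 3

Take $c$ as in Appendix A. The inequality $\mathbf 1_{\{t\le0\}}\le(1-t/c)^2$ is strict unless $t\in\{0,c\}$. So if $\Pr(X\le0)=B_{\rm exact}$, then $X\in\{0,c\}$ almost surely. By independence and continuity, $X\in\{0,c\}$ then holds for every choice of the $M+K$ gradients from the support of $q$.

By symmetry, assume $M\ge2$. Take $a,b,v$ in that support. Set every test gradient equal to $v$, set $k$ training gradients equal to $b$, and set the others equal to $a$. Then
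$$X=a^\top v+\frac kM(b-a)^\top v.$$
The values for $k=0,1,2$ lie in a two-element set, which forces $(b-a)^\top v=0$. Taking $v=b$ and $v=a$ and subtracting gives $\|b-a\|^2=0$. The support is therefore a single point, contradicting $\Sigma\ne0$. This proves the strict inequality.

Under Assumption 4, on $\{X>0\}$ we have $\Delta(\eta)>0$ for all sufficiently small $\eta>0$. Fatou's lemma, applied along any sequence $\eta\downarrow0$, gives
$$\liminf_{\eta\downarrow0}\Pr(\Delta(\eta)>0)\ge\Pr(X>0)>1-B_{\rm exact},$$
and the existence of $\eta_*$ follows. ∎
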